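# Recursive Adaptive Prediction and Control under Weak Convexity: Logarithmic and Optimal Almost Sure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive prediction and control of nonlinearly parameterized stochastic systems under the weak convexity condition of Liu, Zheng, Liu and Guo (2026), with no excitation condition. Their bound on the accumulated prediction loss is slightly larger than $\sqrt{n\log n}$. For the mean-square loss, we construct a recursive algorithm that replaces this term by $\log^{1+\nu}n$, with $\nu\le 1$, under the same assumptions. It uses two gradients and $O(d^2)$ amortized operations per sample, and needs no bound on the unknown parameter. With bounded gradients and a known bound on the noise variance, it attains the optimal order $\log n$. The certainty-equivalence controller inherits the rate $\log^{1+\nu}n$. For general losses with bounded gradients, we show that the optimal almost sure rate is $\sqrt{n\log\log n}$: a modified stochastic gradient algorithm attains it, and no algorithm improves it.

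## 1. Introduction

An adaptive predictor must learn from data that depend on its own past estimates, especially when it drives a feedback controller. Independence and persistent excitation (PE) are then hard to guarantee. The basic question is how small the accumulated prediction loss, or regret, can be made without such conditions, by an algorithm cheap enough to run online.

For linear systems, Goodwin et al. (1981) proved the optimality of adaptive control based on the stochastic gradient (SG) algorithm, and Guo (1995) established logarithm laws for least squares. For nonlinear systems, comparable rates have required more structure. Lai and Zhu (1991) assume PE, and the Newton-type method of Hazan et al. (2007) needs exp-concave losses. Zhang et al. (2026) analyze weighted least squares for a locally strongly monotone function of a linear regression, with a known compact parameter set.

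Two recent papers go beyond such structures. Li (2026) treats Lipschitz parameterizations by global nonlinear least squares. Given enough noise moments, the regret is $O(n^{d/(d+2)}\log^{2/(d+2)}n)$, which is sharp for that method. Liu, Zheng, Liu and Guo (2026), cited below as LZLG, impose only a weak convexity condition on the loss. For a modified SG algorithm they prove the prediction and tracking bounds

$$o\big(r_n^{1/2}\log^{\beta_2}r_n+d_n\big)\qquad\text{and}\qquad o\big(n^{1/2}\log^{\beta_2}n+\alpha_n\big),\qquad \beta_2>\tfrac12. \tag{1}$$

Here $r_n$ is the accumulated squared gradient, $d_n$ bounds one squared gradient, and $\alpha_n$ bounds the squared noise. To our knowledge, (1) is the best available guarantee for recursive algorithms under weak convexity alone. The almost sure rates of Sebbouh et al. (2021) and Ou et al. (2026) concern a fixed objective.

The contributions of this paper are as follows.

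- For the mean-square loss, we give a recursive algorithm with regret $O(\log^{1+\nu}n)+o(d_n)$ under the assumptions of LZLG. Any $\nu\in(2/\alpha,1]$ is allowed when the noise has $\alpha>2$ moments. A second tuning gives the optimal order $\log n$ for bounded gradients (Theorem 1).
- For general losses, we reduce the leading term of (1) to $\sqrt{r_n\log\log r_n}$ (Theorem 2). We prove that no algorithm can do better (Theorem 3).
- Under the control assumptions of LZLG, we reduce the tracking bound to $O(\log^{1+\nu}n)+o(\alpha_n)$ (Theorem 4).

Section 2 formulates the problem, Section 3 gives the algorithms, theorems and proofs, and Section 4 concludes.

## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\{\mathcal F_k\}$ for the filtration. Constants in $O(\cdot)$ may depend on the sample path, while $C$ denotes a deterministic constant.

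We use three facts about a martingale difference sequence $\{U_k\}$ with total conditional variance $V$ (Hall and Heyde, 1980, Chapter 2; Freedman, 1975).

- **Chow.** If $\sum_k\mathbb E|U_k|^p<\infty$ for some $p\in(1,2]$, then $\sum_kU_k$ converges a.s. Hence $\sup_k\mathbb E|U_k|^p<\infty$ implies the *strong law* $\sum_{k\le n}U_k=o(n)$ a.s.
- **Rosenthal.** For $p\ge2$, $\mathbb E|\sum_kU_k|^p\le C_p\big(\mathbb EV^{p/2}+\sum_k\mathbb E|U_k|^p\big)$.
- **Freedman.** If $|U_k|\le b$ and $V\le \bar V$, then $\mathbb P(\sup_n|\sum_{k\le n}U_k|\ge t)\le2\exp\{-t^2/(2\bar V+2bt)\}$.

### 2.2 Model and Assumptions

Consider the system

$$y_{k+1}=g(\phi_k,\theta^*,e_{k+1}),\qquad k\ge1, \tag{2}$$

where $y_k$ and $\phi_k$ are $\mathcal F_k$-measurable and $e_{k+1}$ is noise. The unknown parameter $\theta^*$ lies in $\Theta$, which is either $\mathbb R^d$ or a known cube $[-R,R]^d$.

The optimal predictor is $f(\phi_k,\theta^*)$, and $\mathcal L\ge0$ is a loss. Both $f$ and $\mathcal L$ are known, measurable, and differentiable in their second argument. For adapted estimates $\theta_k$, define

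$$J_k(\theta)=\mathcal L\big(f(\phi_k,\theta^*),f(\phi_k,\theta)\big),\qquad \mathcal R_n=\sum_{k=1}^nJ_k(\theta_k),$$

$$\ell_k(\theta)=\nabla_x\mathcal L\big(f(\phi_k,\theta^*),f(\phi_k,\theta)\big),\qquad w_{k+1}=\nabla_x\mathcal L\big(y_{k+1},f(\phi_k,\theta_k)\big)-\ell_k(\theta_k).$$

**Assumption 1.** There are constants $\sigma$, $C$ and $\alpha>2$ such that, for all $k$,
$$\mathbb E[w_{k+1}|\mathcal F_k]=0,\qquad \mathbb E[w_{k+1}^2|\mathcal F_k]\le\sigma^2,\qquad \mathbb E[|w_{k+1}|^\alpha|\mathcal F_k]\le C.$$

**Assumption 2.** There are constants $\delta,c_1>0$ and $c_2\ge0$ such that, for all $k$ and all $\theta\in\Theta$,
$$\nabla J_k(\theta)^\top(\theta-\theta^*)\ge\delta J_k(\theta),\qquad \ell_k(\theta)^2\le c_1J_k(\theta)+c_2.$$

For $\Theta=\mathbb R^d$, these are the assumptions of LZLG. The first inequality is the weak quasi-convexity of Hardt et al. (2018).

**Remark 1.** Take the mean-square loss $\mathcal L(y,x)=(y-x)^2$ and put $v_{k+1}=y_{k+1}-f(\phi_k,\theta^*)$. Then $w_{k+1}=-2v_{k+1}$, so $v_{k+1}$ also obeys Assumption 1. With $\gamma=\delta/2$, Assumption 2 becomes

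$$\big(f(\phi_k,\theta)-f(\phi_k,\theta^*)\big)\nabla f(\phi_k,\theta)^\top(\theta-\theta^*)\ge\gamma\big(f(\phi_k,\theta)-f(\phi_k,\theta^*)\big)^2. \tag{3}$$

This holds for $f=G(\phi^\top\theta)$ whenever $G'$ lies between two positive constants on the relevant range. The saturation, sigmoid and tanh models on a cube, with bounded regressors, are examples.

**Remark 2.** Inequality (3) bounds the prediction error by its linearization. The usual analysis of Newton-type recursions also needs the reverse bound, which (3) does not imply. For instance, $f(\phi,\theta)=(\theta-\phi)_+^2$ with $\phi>\theta^*$ satisfies (3), but the reverse bound fails as $\theta\downarrow\phi$. We assume neither a reverse bound nor a single-index form.

## 3. Main Results

### 3.1 Adaptive Prediction: Mean-Square Loss

We work in homogeneous coordinates $\xi=(\xi_0,\xi')\in\mathbb R^N$, and set

$$N=d+1,\qquad \beta=\frac1{2N},\qquad \rho=\beta^2,\qquad \xi^*=(1,\theta^*).$$

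Let $K=[0,1]\times[-1,1]^d$. If $\Theta$ is a cube, intersect $K$ with $\{\|\xi'\|_\infty\le R\xi_0\}$. For $\xi\in K$ with $\xi_0>0$, put

$$\vartheta(\xi)=\xi'/\xi_0,\qquad F_k(\xi)=f(\phi_k,\vartheta(\xi)),\qquad E_k(\xi)=F_k(\xi)-f(\phi_k,\theta^*).$$

The chain rule gives $\nabla F_k(\xi)^\top\xi^*=\nabla f(\phi_k,\vartheta(\xi))^\top(\theta^*-\vartheta(\xi))/\xi_0$. Since $F_k$ is constant on rays and $\xi_0\le1$, (3) yields

$$\nabla F_k(\xi)^\top\xi=0,\qquad E_k(\xi)\,\nabla F_k(\xi)^\top\xi^*\le-\gamma E_k(\xi)^2. \tag{4}$$

**Rounding.** A pair $(m,A)$, with $A$ invertible, *rounds* a polytope $P$ if

$$m+\beta A\mathbb B\subset P\subset m+A\mathbb B.$$

Starting from any ellipsoid $m+A\mathbb B\supset P$, we find such a pair by the shallow-cut method (Grötschel et al., 1988). While some defining inequality $h^\top\xi\le b$ of $P$ has $h^\top m+\beta\|A^\top h\|>b$, put $\hat h=A^\top h/\|A^\top h\|$ and perform the *cut*

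$$m\leftarrow m-t_0A\hat h,\qquad A\leftarrow R_0A\big[I-(1-(1+\beta)^{-1/2})\hat h\hat h^\top\big],$$

where $t_0=\frac{\beta(1-\beta)}{2(1+\beta)}$ and $R_0^2=1+\beta^2+(1+\beta)t_0^2$.

**Weights.** Let $\pi_1,\dots,\pi_{2N}$ be the coordinate vectors multiplied by $\pm\beta$, and let $\omega_i(x)=\beta+\pi_i^\top x/(2\beta^2)$. For $\|x\|\le2\rho$,

$$0\le\omega_i(x)\le\tfrac12,\qquad \sum_i\omega_i(x)=1,\qquad \sum_i\omega_i(x)\pi_i=x. \tag{5}$$

**Algorithm 1.** Choose one of two tunings:

- **(a)** $\Lambda_j=j^\nu$ with $\nu\in(2/\alpha,1]$, and $\chi=1$;
- **(b)** $\Lambda_j\equiv\Lambda\ge\max\{1,1280\beta^{-9}\sigma^2\}$, and $\chi=e^{\beta^2/16}$.

Set $P_1=K$ and round it, starting from $\sqrt N\,\mathbb B$, to get $(m_1,A_1)$. In epoch $j=1,2,\dots$, initialize $S=0$ and $G_1=\dots=G_{2N}=0\in\mathbb R^N$. At each time $k$ of the epoch:

1. Use the estimate $\theta_k=\vartheta(m_j)$, and observe $y_{k+1}$.
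2. Draw $z_k$ uniformly from $\rho\mathbb B$. Label the points $0$ and $z_k$ as $x^+$ and $x^-$ so that, with $\xi^\pm=m_j+A_jx^\pm$,
$$s_k:=F_k(\xi^+)-F_k(\xi^-)\ge0.$$
3. Let $h^\pm=\nabla F_k(\xi^\pm)/\|A_j^\top\nabla F_k(\xi^\pm)\|$ if the denominator is at least $k^{-2}$, and $h^\pm=0$ otherwise. Update $S\leftarrow S+s_k^2$ and
$$G_i\leftarrow G_i+s_k\sum_\pm\big(F_k(\xi^\pm)-y_{k+1}\big)\,\omega_i\big(x^\pm\pm\rho A_j^\top h^\pm\big)\,h^\pm.$$
4. If $S\ge\Lambda_j$, end the epoch. Put $S_j=S$ and
$$\Gamma_j=\{\xi:\ G_i^\top\xi\le\beta^3S_j/2\ \text{ for all } i\}.$$
Under tuning (a), if $(F_k(m_j)-y_{k+1})^2\ge\Lambda_j$, add to $\Gamma_j$ the inequality
$$\operatorname{sgn}\big(F_k(m_j)-y_{k+1}\big)\,\nabla F_k(m_j)^\top\xi\le1. \tag{6}$$
Set $P_{j+1}=K\cap\chi(P_j\cap\Gamma_j)$. Round it, starting from $(\chi m_j,\chi A_j)$, to get $(m_{j+1},A_{j+1})$.

The probe $z_k$ is independent of $\mathcal F_k\vee\sigma(y_{k+1})$ and is included in $\mathcal F_{k+1}$. It is used only to evaluate the known model, so it does not excite the plant. Tuning (a) with $\nu=1$ needs no knowledge of $\alpha$, $\sigma$, $\delta$ or $\|\theta^*\|$.

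**Theorem 1.** *Let Assumptions 1–2 hold for the mean-square loss. Let $d_n\ge1$ be a nondecreasing adapted sequence such that, for every compact $D\subset\Theta$,*

$$\sup_{\theta\in D}\|\nabla f(\phi_n,\theta)\|^2=O(d_n)\quad\text{a.s.} \tag{7}$$

*(a) Under tuning (a), $\sup_n\|\theta_n\|<\infty$ a.s., and*
$$\mathcal R_n=O(\log^{1+\nu}n)+o(d_n)\quad\text{a.s.}$$

*(b) Under tuning (b), if (7) holds with $D=\Theta$, then*
$$\mathcal R_n=O\big(d_n\log(nd_n)\big)\quad\text{a.s.}$$

*In both cases, the numbers of epochs and of cuts up to time $n$ are $O(\log(nd_n))$ a.s.*

The proof rests on three observations. The observable quantity $s_k$ controls the prediction error. A large value of $\sum s_k^2$ produces a cut. Finally, a cut corrupted by noise only shortens the ray through $\xi^*$ and never removes it.

We first fix notation. Every added inequality has a positive right side, so $P_j\supset\epsilon K$ for some $\epsilon>0$. We can therefore define

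$$Y_j=\min\{y>0:\xi^*/y\in P_j\},\qquad \eta_j=\xi^*/Y_j=m_j+A_jx_j^*.$$

Then $1\le Y_1\le Y_j<\infty$ and $\|x_j^*\|\le1$.

Let $I_j$ be the set of times in epoch $j$, let $k_j\ge j$ be its first time, and put $\mathcal H_j=\mathcal F_{k_j}$. If epoch $j$ never starts, take $k_j=\infty$, $I_j=\emptyset$ and $Y_j=Y_1$. Let $j(n)$ be the epoch containing $n$. Write $\Delta_k=E_k(m_{j(k)})$, so that $\mathcal R_n=\sum_{k\le n}\Delta_k^2$.

**Lemma 1.** *A cut preserves $P\subset m+A\mathbb B$ and multiplies the volume of the ellipsoid by at most $e^{-\beta/8}$. In particular, rounding terminates. Moreover,*

$$\xi_0\ge\frac1{(4N+2)Y_j}\qquad\text{for all }\xi\in m_j+\rho A_j\mathbb B. \tag{8}$$

*Proof.* Let $m+Ax\in P$ and $t=\hat h^\top x$. Then $-1\le t\le\beta$, so $\|x\|^2+\beta(t+1)(t-\beta)\le1$. Equivalently,
$$\|x-t\hat h\|^2+(1+\beta)(t+t_0)^2\le R_0^2,$$
which describes the new ellipsoid. Since $R_0^2\le1+5\beta^2/4$ and $\beta\le1/4$, the logarithm of the volume ratio is at most $5\beta/16-\beta/2+\beta^2/4\le-\beta/8$.

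For (8), let $c$ be the zeroth coordinate of $m_j$, and let $c'$ be the norm of the zeroth row of $A_j$. The inner inclusion gives $c\ge\beta c'$, so $\xi_0\ge c-\rho c'\ge c/2$. The outer inclusion gives $1/Y_j\le c+c'\le(2N+1)c$. ∎

**Lemma 2.** *Let $\kappa=\tanh(\gamma\beta^3/2)$ and $B_k=\{s_k\ge\kappa|\Delta_k|/Y_{j(k)}\}$. Then $\mathbb P(B_k|\mathcal F_k)\ge1/6$. For any adapted $t_k\in[0,1]$, the process*

$$\exp\sum_{k\le n}\big(t_k/12-t_k1_{B_k}\big) \tag{9}$$

*is a supermartingale. Finally, the variable*

$$T_j=\sum_{k\in I_j}\min\Big\{1,\frac{\kappa^2\Delta_k^2}{Y_j^2\Lambda_j}\Big\}$$

*satisfies $\mathbb E[e^{T_j/12}|\mathcal H_j]\le e^2$.*

*Proof.* Fix $k\in I_j$ and $\xi\in m_j+\rho A_j\mathbb B$. Along $\xi(t)=\eta_j+e^{-t}(\xi-\eta_j)$, (4) gives
$$\frac d{dt}E_k(\xi(t))^2\le-\frac{2\gamma}{Y_j}E_k(\xi(t))^2.$$
Put $\Psi(x)=(1-\beta^3)x+\beta^3x_j^*$. For $\|x\|\le(1-\beta)\rho$, it follows that $\|\Psi(x)\|\le\rho$ and

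$$|E_k(m_j+A_j\Psi(x))|\le e^{-\gamma\beta^3/Y_j}\,|E_k(m_j+A_jx)|. \tag{10}$$

Let $\kappa'=\tanh(\gamma\beta^3/(2Y_j))$. Concavity gives $\kappa'\ge\kappa/Y_j$, and the factor in (10) equals $(1-\kappa')/(1+\kappa')$. Hence at least one of $x$ and $\Psi(x)$ lies in
$$\mathcal U=\{z\in\rho\mathbb B:\ |E_k(m_j+A_jz)-\Delta_k|\ge\kappa'|\Delta_k|\}.$$
Thus $(1-\beta)\rho\mathbb B\subset\mathcal U\cup\Psi^{-1}\mathcal U$. Since $(1-\beta^3)^N\ge(1-\beta)^N\ge1/2$, we get $\operatorname{vol}(\rho\mathbb B)/2\le3\operatorname{vol}\mathcal U$. This proves the first claim.

The second claim follows from
$$\mathbb E[e^{-t_k1_{B_k}}|\mathcal F_k]\le1-(1-e^{-t_k})/6\le e^{-t_k/12}.$$

For the third, let $t_k$ be the summand of $T_j$ on $I_j$, and zero elsewhere. On $B_k$ we have $t_k\le s_k^2/\Lambda_j$. The steps that do not end the epoch have $\sum s_k^2\le\Lambda_j$, so $\sum_kt_k1_{B_k}\le2$. Now apply (9) and Fatou's lemma. ∎

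**Lemma 3.** *There are $\mathcal H_{j+1}$-measurable variables $X_j\ge0$ with*

$$\mathbb E[X_j^2|\mathcal H_j]\le80\beta^{-7}\sigma^2/\Lambda_j,\qquad \mathbb E[X_j^\alpha|\mathcal H_j]\le C\Lambda_j^{-\alpha/2}, \tag{11}$$

*and with the following properties.*

*(i) If (6) is absent from $\Gamma_j$, or holds on the whole ray through $\xi^*$, then*

$$Y_{j+1}\le\max\{Y_1,\ \chi^{-1}Y_j\max(1,X_j)\}. \tag{12}$$

*(ii) If epoch $j$ ends, $X_j\le1$ and $Y_j\le\gamma j/32$, then at least one cut is made in rounding $P_{j+1}$.*

*Proof.* For $k\in I_j$, let $\omega_i^\pm$ be the weights in step 3, and let $\iota^\pm=\|A_j^\top h^\pm\|^2\in\{0,1\}$. By (4),

$$(h^\pm)^\top(m_j+A_jx)=(A_j^\top h^\pm)^\top(x-x^\pm). \tag{13}$$

Define
$$b_{0,k}=\iota^+-\iota^-,\qquad b_{i,k}=\sum_\pm\omega_i^\pm(h^\pm)^\top\eta_j\quad(1\le i\le2N).$$
By (5) and (13), $|b_{i,k}|\le2$. If the epoch ends, put

$$M_i=\frac1{S_j}\sum_{k\in I_j}s_kb_{i,k}v_{k+1},\qquad X_j=2\beta^{-3}\max_{0\le i\le2N}|M_i|.$$

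Otherwise put $X_j=0$, in which case (12) is trivial.

*Moments.* The variables $s_k$ and $b_{i,k}$, and the event that $k$ ends epoch $j$, are measurable with respect to $\mathcal F_k\vee\sigma(z_k)$. The noise $v_{k+1}$ obeys Assumption 1 given this σ-algebra. If $l_j$ is the last time of the epoch, then

$$|M_i|\le\Lambda_j^{-1}\Big|\sum_{k\in I_j,\,k<l_j}s_kb_{i,k}v_{k+1}\Big|+2\Lambda_j^{-1/2}|v_{l_j+1}|.$$

The sum is a martingale with $\sum s_k^2\le\Lambda_j$, and hence $\sum s_k^\alpha\le\Lambda_j^{\alpha/2}$. So $\mathbb E[M_i^2|\mathcal H_j]\le16\sigma^2/\Lambda_j$, and Rosenthal's inequality gives $\mathbb E[|M_i|^\alpha|\mathcal H_j]\le C\Lambda_j^{-\alpha/2}$. As $2N+1\le5/(4\beta)$, (11) follows.

*(i)* We have $F_k(\xi^\pm)-y_{k+1}=E_k(\xi^\pm)-v_{k+1}$, and $E_k(\xi^\pm)(h^\pm)^\top\eta_j\le0$ by (4). Therefore
$$G_i^\top\eta_j\le-S_jM_i\le X_j\beta^3S_j/2.$$
So $\eta_j/\max(1,X_j)\in P_j\cap\Gamma_j$. This set is convex and contains $0$, which gives (12).

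*(ii)* By (5) and (13), $\sum_i\omega_i^\pm(h^\pm)^\top(m_j+A_j\pi_i)=\pm\rho\iota^\pm$. Since $E_k(\xi^+)-E_k(\xi^-)=s_k$, we obtain

$$\frac1\rho\sum_iG_i^\top(m_j+A_j\pi_i)\ge S_j-S_jM_0-\sum_{k\in I_j}s_k\sum_\pm(1-\iota^\pm)|E_k(\xi^\pm)|. \tag{14}$$

If $\iota^\pm=0$, then (4) gives
$$\gamma|E_k(\xi^\pm)|\le Y_j\,|\nabla F_k(\xi^\pm)^\top(\eta_j-\xi^\pm)|\le2Y_jk^{-2}.$$
Also $s_k\le S_j$, because $S_j\ge1$. The last sum in (14) is therefore at most $8Y_jS_j/(\gamma j)\le S_j/4$.

Since $|M_0|<1/4$, the right side of (14) exceeds $S_j/2$. Hence $G_i^\top(m_j+A_j\pi_i)>\beta^3S_j/2$ for some $i$. Thus $\chi(m_j+\beta A_j\mathbb B)\not\subset P_{j+1}$, which forces a cut. ∎

**Proof of Theorem 1.**

*Step 1: bounds on $Y_j$.* Under tuning (a), $\sum_j\Lambda_j^{-\alpha/2}<\infty$. By Markov's inequality and the Borel–Cantelli lemma, all but finitely many completed epochs satisfy

$$X_j\le1,\qquad v_{l_j+1}^2<\Lambda_j. \tag{15}$$

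If (6) is added in such an epoch, then $\Delta_{l_j}$ is nonzero and has the sign of the residual. By (4), inequality (6) then holds on the ray through $\xi^*$. So (12) gives $Y_{j+1}\le Y_j$ for large $j$, and $\sup_jY_j<\infty$. By (8), all estimates and all probed parameters lie in a bounded set.

Under tuning (b), $\mathbb E[X_j^2|\mathcal H_j]\le\beta^2/16$, and (12) gives, for $p\ge2$,

$$Y_{j+1}^p\le Y_1^p+\chi^{-p}(1+X_j^p)Y_j^p. \tag{16}$$

Note that $q:=\chi^{-2}(1+\beta^2/16)<1$. For $2\le p\le\alpha$, Hölder's inequality gives
$$\mathbb E[X_j^p|\mathcal H_j]\le(\beta^2/16)^{(\alpha-p)/(\alpha-2)}C^{(p-2)/(\alpha-2)}.$$
So (16) is a contraction in expectation for some $p>2$, and $\sup_j\mathbb EY_j^p<\infty$. The strong law now yields
$$\sum_{j\le L}Y_{j+1}^2\le LY_1^2+q\sum_{j\le L}Y_j^2+o(L),$$
so $\sum_{j\le L}Y_j^2=O(L)$. By Lemma 2, $\sup_j\mathbb E(Y_j^2T_j)^{p/2}<\infty$ and $\mathbb E[Y_j^2T_j|\mathcal H_j]\le CY_j^2$. The strong law then gives

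$$\sum_{j\le L}Y_j^2T_j=O(L). \tag{17}$$

Finally, $\mathbb P(X_j>1|\mathcal H_j)\le\beta^2/16<1/2$.

Under either tuning, therefore, $Y_j=O(\sqrt j)$, and for large $L$ at least half of the indices $j\le L$ have $X_j\le1$. By Lemma 3(ii), the number $c(n)$ of cuts made before time $n$ satisfies

$$j(n)\le2c(n)+O(1). \tag{18}$$

*Step 2: counting epochs.* By (7), (8) and Step 1, under either tuning,

$$|E_k(\xi)|=O(Y_j\sqrt{d_k}),\qquad \|\nabla F_k(\xi)\|=O(Y_j^2\sqrt{d_k}), \tag{19}$$

uniformly over $k\in I_j$ and $\xi\in m_j+\rho A_j\mathbb B$. Also $|v_{k+1}|=O(k)$, by the Borel–Cantelli lemma.

Thus $\|G_i\|/S_j=O(n^6d_n)$ for all epochs completed before time $n$. The normals in (6) obey the same bound. It follows by induction over these epochs that $P_{j(n)}\supset\epsilon_nK$, where $1/\epsilon_n=O(n^6d_n)$.

Each dilation by $\chi$ multiplies volume by at most $e^{\beta/32}$. Lemma 1 and (18) give

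$$N\log\epsilon_n\le O(1)+\frac{\beta}{32}j(n)-\frac\beta8c(n)\le O(1)-\frac\beta{16}c(n).$$

So $c(n)$ and $j(n)$ are $O(\log(nd_n))$.

*Step 3: part (b).* By (19), $\Delta_k^2=O(Y_j^2d_k)$ for $k\in I_j$. Hence
$$\Delta_k^2=O\Big(d_kY_j^2\min\Big\{1,\frac{\kappa^2\Delta_k^2}{Y_j^2\Lambda}\Big\}\Big).$$
Summing and using (17) gives $\mathcal R_n=O(d_n\,j(n))$, which proves (b).

*Step 4: part (a), small errors.* Let $Q=\max\{4,\kappa^{-2},16(\beta\gamma)^{-2}\}$. Call $k\in I_j$ *large* if $\Delta_k^2>QY_j^2\Lambda_j$, and *small* otherwise.

The small times of epoch $j$ contribute at most $QY_j^2\Lambda_jT_j$ to the regret. Lemma 2 and the strong law give $\sum_{j\le L}T_j=O(L)$. Since $Y_j$ is bounded,

$$\sum_{k\le n,\ k\text{ small}}\Delta_k^2=O\big(j(n)^{1+\nu}\big)=O(\log^{1+\nu}n)+o(d_n). \tag{20}$$

*Step 5: part (a), large errors.* Suppose that $k\in I_j$ is large and $B_k$ occurs. Then $s_k^2>\Lambda_j$, so $k$ ends the epoch. Apart from finitely many such $k$, (15) holds. Since $|\Delta_k|>2\sqrt{\Lambda_j}$, inequality (6) is then added, with normal $\zeta=\operatorname{sgn}(\Delta_k)\nabla F_k(m_j)$.

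By (4), $\zeta^\top m_j=0$ and $\zeta^\top\eta_j\le-\gamma|\Delta_k|/Y_j$. Hence
$$W:=\|A_j^\top\zeta\|\ge\gamma|\Delta_k|/Y_j\ge4/\beta.$$
Consider the ellipsoid
$$\mathcal E=m_j+\frac{3\beta}{4W}A_jA_j^\top\zeta+\frac\beta4A_j\mathbb B\ \subset P_j.$$
On $\mathcal E$ we have $\zeta^\top\xi\ge\beta W/2$, while on $P_{j+1}$ we have $\zeta^\top\xi\le1\le\beta W/4$. By (19), the distance between these two sets is at least
$$\frac{\beta W}{4\|\zeta\|}\ge \frac{c_*|\Delta_k|}{\sqrt{d_k}},$$
where $c_*>0$ depends only on the sample path.

Fix an integer $l\ge1$ and put $\epsilon=c_*2^{-l}/3$. If $|\Delta_k|/\sqrt{d_k}\ge2^{-l}$, then $\mathcal E+\epsilon\mathbb B$ and $P_{j+1}+\epsilon\mathbb B$ are disjoint subsets of $P_j+\epsilon\mathbb B$. The first contains a translate of $(\beta/4)(P_j+\epsilon\mathbb B)$. Therefore

$$\operatorname{vol}(P_{j+1}+\epsilon\mathbb B)\le\big(1-(\beta/4)^N\big)\operatorname{vol}(P_j+\epsilon\mathbb B).$$

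The sets $P_j$ decrease, and these volumes never fall below $\operatorname{vol}(\epsilon\mathbb B)$. So only $O(l)$ large times $k$ satisfy both $B_k$ and $|\Delta_k|/\sqrt{d_k}\ge2^{-l}$. Summing over $l$ gives

$$\sum_{k\text{ large}}\min\{1,\Delta_k^2/d_k\}\,1_{B_k}<\infty.$$

The nonnegative supermartingale (9) is a.s. bounded, so the factor $1_{B_k}$ can be removed. Thus $\sum_{k\text{ large}}\Delta_k^2/d_k<\infty$. By Kronecker's lemma, the large times up to $n$ contribute $o(d_n)+O(1)$. Together with (20), this proves (a). ∎

**Remark 3.** Part (a) assumes no more than Theorem 1 of LZLG does for the mean-square loss. It keeps their term $o(d_n)$ and replaces $r_n^{1/2}\log^{\beta_2}r_n$ by $\log^{1+\nu}n$. Each sample costs two values of $f$, two gradients and $O(d^2)$ operations. If $d_n$ grows polynomially, the memory and the total cost of rounding are polylogarithmic in $n$.

**Remark 4.** The order $\log n$ in part (b) is optimal, by the classical coding argument (cf. Rissanen, 1984). Take $f=\theta$, i.i.d. standard Gaussian noise, and $\theta^*$ uniform on $[-1,1]$. Let $p_n^*$, $\bar p_n$ and $\hat p_n$ be the true, mixture and plug-in densities of the observations.

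The nonnegative martingale $\hat p_n/\bar p_n$ is a.s. bounded. Gaussian integration and the law of the iterated logarithm give $\log(p_n^*/\bar p_n)\ge\frac12\log n-O(\log\log n)$. Also
$$\log(p_n^*/\hat p_n)=\mathcal R_n/2-\sum_{k\le n}\Delta_kv_{k+1}=(\tfrac12+o(1))\mathcal R_n+O(1).$$
Hence every algorithm has $\liminf_n\mathcal R_n/\log n\ge1$ a.s.

**Remark 5.** Several ingredients have precedents. Lee and Valiant (2016) combine random sampling with cutting planes to minimize a fixed star-convex function. Ellipsoids and epochs appear in contextual search (Cohen et al., 2020; Krishnamurthy et al., 2020). The rescaled perceptron of Dunagan and Vempala (2008) also works with rays and tolerates occasional bad steps. The potential $\operatorname{vol}(P+\epsilon\mathbb B)$ in Step 5 is due to Liu, Paes Leme and Schneider (2021).

### 3.2 Adaptive Prediction: General Losses

For an arbitrary loss, we use an SG recursion that is pulled slightly toward its initial value. Let $\psi_k=\nabla f(\phi_k,\theta_k)$ and

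$$r_k=16+\sum_{t=1}^k\|\psi_t\|^2,\qquad D_k=\max_{t\le k}\|\psi_t\|^2,\qquad a_k=\sqrt{r_k\log\log r_k}+D_k,$$

with $D_0=0$. Put $q_k=a_{k-1}/a_k$. For $\theta_1\in\Theta$ and $0<\mu\le\delta/(2c_1)$, define

$$\theta_{k+1}=\Pi_\Theta\Big[(1-q_k)\theta_1+q_k\Big(\theta_k-\frac\mu{a_k}\psi_k\nabla_x\mathcal L\big(y_{k+1},f(\phi_k,\theta_k)\big)\Big)\Big], \tag{21}$$

where $\Pi_\Theta$ is the Euclidean projection.

The pull toward $\theta_1$ is the stabilization underlying dual averaging (Nesterov, 2009; Fang et al., 2022). The normalization by a running maximum in the proof follows Ivgi et al. (2023).

**Theorem 2.** *Under Assumptions 1–2, algorithm (21) satisfies $\sup_n\|\theta_n\|<\infty$ a.s., and*

$$\mathcal R_n=O\big(\sqrt{r_n\log\log r_n}+D_n\big)\quad\text{a.s.}$$

*In particular, $D_n$ may be replaced by $d_n$ under (7).*

*Proof.* We may assume $\alpha\le4$. Since $a_k\ge\max\{\|\psi_k\|^2,\sqrt{r_k}\}$,

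$$\sum_k\Big(\frac{\|\psi_k\|\log a_k}{a_k}\Big)^\alpha\le C\sum_k\frac{r_k-r_{k-1}}{r_k^{1+(\alpha-2)/8}}\le C. \tag{22}$$

We first show that, for any adapted $h_k$ with $|h_k|\le\|\psi_k\|$,

$$\sum_{k\le n}h_kw_{k+1}=O(a_n)\quad\text{a.s.} \tag{23}$$

Split $h_kw_{k+1}$ according to whether its modulus exceeds $a_k/\log a_k$, and center both parts conditionally. For the unbounded part, the conditional mean modulus divided by $a_k$ is at most $C\|\psi_k\|^\alpha a_k^{-\alpha}\log^{\alpha-1}a_k$. By (22), this part contributes $O(a_n)$.

Next restrict the bounded part to the times with $a_k\le2^l$, where $l\ge3$. Its increments are at most $C2^l/l$, and its total conditional variance is at most $C4^l/\log l$. By Freedman's inequality, its maximal partial sum exceeds $C'2^l$ in modulus with probability at most $2l^{-2}$, for a suitable $C'$. The Borel–Cantelli lemma proves (23).

Write $\tilde\theta_k=\theta_k-\theta^*$, $V_k=\|\tilde\theta_k\|^2$, $J_k=J_k(\theta_k)$ and $\hat\ell_k=\ell_k(\theta_k)+w_{k+1}$. Convexity of the squared norm gives

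$$a_kV_{k+1}\le a_{k-1}V_k+(a_k-a_{k-1})V_1-2\mu q_k\hat\ell_k\psi_k^\top\tilde\theta_k+\mu^2q_k\hat\ell_k^2\|\psi_k\|^2/a_k.$$

Now use Assumption 2, the bound $\hat\ell_k^2\le2c_1J_k+2c_2+2w_{k+1}^2$, and $\|\psi_k\|^2\le a_k$. Summing yields

$$a_nV_{n+1}+\mu\delta\sum_{k\le n}q_kJ_k\le a_nV_1-2\mu\sum_{k\le n}q_k\psi_k^\top\tilde\theta_kw_{k+1}+2\mu^2\sum_{k\le n}\frac{\|\psi_k\|^2}{a_k}(c_2+w_{k+1}^2). \tag{24}$$

The last sum has compensator at most $2(c_2+\sigma^2)\sqrt{r_n}$. The series of its centered terms divided by $a_k$ converges, by (22) and Chow's theorem with exponent $\alpha/2$. So that sum is $O(a_n)$.

Let $Z_k=1+\max_{t\le k}\|\tilde\theta_t\|$, and apply (23) with $h_k=q_k\psi_k^\top\tilde\theta_k/Z_k$. Summation by parts shows that the martingale term in (24) is $O(Z_na_n)$. Hence $V_{n+1}=O(Z_n)$, so $(Z_n-1)^2=O(Z_n)$ and $Z_n$ is bounded. Then (24) gives $\sum_{k\le n}q_kJ_k=O(a_n)$.

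Finally, $\delta^2J_k^2\le(c_1J_k+c_2)\|\psi_k\|^2V_k$ implies $J_k=O(a_k)$. Thus $(1-q_k)J_k=O(a_k-a_{k-1})$, and these terms also sum to $O(a_n)$. ∎

The next theorem shows that Assumptions 1–2 alone allow nothing better. In particular, Theorem 1 cannot hold for all losses.

**Theorem 3.** *There are a model (2), a loss $\mathcal L$, deterministic regressors and a set $\mathcal C\subset[-2,2]$, with $d=1$ and $\nabla f\equiv1$, that have the following properties. Assumptions 1–2 hold for every $\theta^*\in\mathcal C$ and every algorithm, with common constants. For every algorithm, possibly randomized, some $\theta^*\in\mathcal C$ satisfies*

$$\mathbb P\Big(\limsup_{n\to\infty}\frac{\mathcal R_n}{\sqrt{n\log\log n}}\ge\frac15\Big)>0.$$

*Proof.* We hide the sign of $\theta^*$ in an undetectable sparse mixture (cf. Donoho and Jin, 2004).

*Construction.* Let $f(\phi,\theta)=\phi+\theta$, and let $\phi_k=10j$ on the block $2^j\le k<2^{j+1}$. Let $\mathcal C$ consist of the numbers
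$$\theta^*=\varsigma\Big(1+\sum_{j\ge2}b_j3^{-j}\Big),\qquad \varsigma\in\{\pm1\},\quad b_j\in\{0,1\}.$$
Put $\epsilon_j=(2^{-j-1}\log j)^{1/2}$ for $j\ge2$, and $\epsilon_j=b_j=0$ for $j<2$. Define the convex $C^1$ functions
$$H(t)=\sqrt{1+(1-t)_+^2}-1,\qquad U(t)=(|t|-2)_+^2.$$

Label the four pairs $(a,\tau)\in\{\pm1\}^2$ by distinct numbers $n_{a,\tau}\in\{3,4,5,6\}$. In block $j$, the outputs are independent, with
$$\mathbb P(y_{k+1}=10j+n_{a,\tau})=\tfrac14\big(1+a\epsilon_jb_j1_{\{\tau=\varsigma\}}\big).$$
For all $j$ and all $\theta^*\in\mathcal C$, set
$$\mathcal L(10j+\theta^*,10j+t)=U(t)+\epsilon_jb_jH(\varsigma t),$$
$$\mathcal L(10j+n_{a,\tau},10j+t)=U(t)+2aH(\tau t)+10.$$
For all other first arguments, use the mean-square loss. The loss is well defined, because $\theta^*$ determines $\varsigma$ and the digits $b_j$. It is nonnegative, because $H(t)\le1+|t|$.

We have $J_k(\theta)=U(\theta)+\epsilon_jb_jH(\varsigma\theta)$ and $\mathbb E\mathcal L(y_{k+1},\phi_k+\theta)=J_k(\theta)+10$. Since $|H'|\le1$, Assumption 1 holds with $|w_{k+1}|\le3$. The function $J_k$ is convex and vanishes at $\theta^*$. Assumption 2 holds with $\delta=1$, $c_1=8$ and $c_2=2$.

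*Lower bound.* Draw the digits $b_j$, $j\ge2$, independently with $\mathbb P(b_j=1)=p_j=j^{-3/4}$. By the *data* we mean all outputs together with the random seed of the algorithm. Let $\mathbb P_\varsigma$ be their law for the sign $\varsigma$. Let $\mathbb P_0$ be their law when the four outputs are always equally likely.

Let $Z_j^\varsigma$ be the likelihood ratio of block $j$, given $b_j=1$, with respect to $\mathbb P_0$. Then
$$\mathbb E_0(Z_j^\varsigma)^2=(1+\epsilon_j^2/2)^{2^j}\le j^{1/4}.$$
Under $\mathbb P_\varsigma$, the blocks are independent, with positive densities $W_j=1-p_j+p_jZ_j^\varsigma$. These satisfy
$$\sum_j\mathbb E_0(\sqrt{W_j}-1)^2\le\sum_j\mathbb E_0(W_j-1)^2\le\sum_jj^{-5/4}<\infty.$$
By the theorem of Kakutani (1948), this summability makes $\mathbb P_\varsigma$ and $\mathbb P_0$ equivalent.

Under $\mathbb P_0$, $\log Z_j^\varsigma$ has mean $2^{j-2}\log(1-\epsilon_j^2)=-(\frac18+o(1))\log j$ and variance $O(\log j)$. So the independent events $\mathcal A_j=\{\min_\varsigma Z_j^\varsigma\ge j^{-1/4}\}$ have probabilities tending to one. Hence $\sum_jj^{-1}1_{\mathcal A_j}=\infty$, $\mathbb P_0$-a.s.

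Let $\mathcal J^\varsigma$ be the set of $j$ such that $\mathcal A_j$ occurs and
$$\sum_{2^j\le k<2^{j+1}}H(\varsigma\theta_k)\ge2^jH(0).$$
Since $H(t)+H(-t)\ge2H(0)$, every $j$ for which $\mathcal A_j$ occurs lies in $\mathcal J^{+1}\cup\mathcal J^{-1}$. So for some sign $\varsigma$, the event $\{\sum_{j\in\mathcal J^\varsigma}1/j=\infty\}$ has positive probability under $\mathbb P_0$, and hence under $\mathbb P_\varsigma$.

Fix this sign. The data determine $\mathcal J^\varsigma$. Given the data, the digits $b_j$ are independent, and for $j\in\mathcal J^\varsigma$,
$$\mathbb P(b_j=1\mid\text{data})=p_jZ_j^\varsigma/W_j\ge1/(j+1).$$
By the second Borel–Cantelli lemma, with positive probability $b_j=1$ for infinitely many $j\in\mathcal J^\varsigma$. For each such $j$ and $n=2^{j+1}$,
$$\mathcal R_n\ge2^j\epsilon_jH(0)=\frac{\sqrt2-1}2\sqrt{n\log j}.$$
Here $\log j\sim\log\log n$ and $(\sqrt2-1)/2>1/5$. Fubini's theorem now gives a fixed $\theta^*\in\mathcal C$ with the stated property. ∎

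### 3.3 Adaptive Control

Let $\phi_k=[y_k,\dots,y_{k-p+1},u_k,\dots,u_{k-q+1}]^\top$ in (2), and use the mean-square loss. The goal is to track a bounded deterministic sequence $\{y_k^*\}$.

Let $\{\alpha_k\}$ be positive, deterministic and nondecreasing, with $w_k^2=O(\alpha_k)$ a.s. and $\alpha_{k+1}=O(\alpha_k)$. By Assumption 1, $\alpha_k=k^\varepsilon$ is admissible for every $\varepsilon>2/\alpha$. We keep the minimum-phase and growth conditions of LZLG.

**Assumption 3.** For some $\lambda\in(0,1)$, $u_{k-1}^2=O\big(\sum_{t\le k}\lambda^{k-t}(y_t^2+w_t^2)\big)$.

**Assumption 4.** For every compact $D\subset\Theta$, there are $K_1,K_2$ such that $\|\nabla f(\phi,\theta)\|\le K_1+K_2\|\phi\|$ for all $\theta\in D$ and all $\phi$.

Algorithm 1 produces $\theta_k$ before $u_k$ is chosen. We can therefore define $u_k$ by the certainty-equivalence equation

$$f(\phi_k,\theta_k)=y_{k+1}^*. \tag{25}$$

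As in LZLG, this equation is assumed to have an adapted solution.

**Theorem 4.** *Let Assumptions 1–4 hold, and use the control (25) with Algorithm 1 under tuning (a). Then, almost surely, $\sum_{k\le n}(y_k^2+u_k^2)=O(n)$ and*

$$\frac1n\sum_{k=1}^n\big(\mathbb E[y_{k+1}|\mathcal F_k]-y_{k+1}^*\big)^2=O\Big(\frac{\log^{1+\nu}n}n\Big)+o\Big(\frac{\alpha_n}n\Big).$$

*Proof.* By (25), $y_{k+1}=y_{k+1}^*-\Delta_k+v_{k+1}$, so the left side above equals $\mathcal R_n/n$.

By Assumption 4, condition (7) holds with the adapted sequence $d_n=1+\max_{k\le n}\|\phi_k\|^2$. By Assumption 3,
$$d_n=O\Big(1+\max_{k\le n+1}(y_k^2+w_k^2)\Big)=O(\alpha_n+\mathcal R_n).$$
Theorem 1(a) then gives
$$\mathcal R_n=O(\log^{1+\nu}n)+o(\alpha_n)+o(\mathcal R_n).$$
Absorbing the last term proves the rate.

Taking $\alpha_n=n$ shows that $\mathcal R_n=o(n)$. The strong law gives $\sum_{k\le n}v_{k+1}^2=O(n)$. Hence $\sum_{k\le n}y_k^2=O(n)$, and Assumption 3 gives the same bound for the inputs. ∎

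**Remark 6.** For bounded or conditionally sub-Gaussian noise, every $\nu\in(0,1]$ is admissible and $\alpha_n=O(\log n)$. The averaged tracking error is then $O(n^{-1}\log^{1+\nu}n)$. The corresponding bound from (1) is $o(n^{-1/2}\log^{\beta_2}n)$.

## 4. Conclusion

For the mean-square loss, weak convexity suffices for recursive prediction and control with polylogarithmic regret, apart from the peak terms already present in (1). No excitation and no prior parameter bound are needed. For general losses with bounded gradients, the optimal almost sure rate is $\sqrt{n\log\log n}$.

Some limitations remain. The results are asymptotic, the constants of Algorithm 1 grow quickly with $d$, and we report no numerical experiments. Theorems 1(a) and 2 give bounded estimates, whereas LZLG also prove that $\|\theta_n-\theta^*\|$ converges. In Theorem 2, the peak term is $O(d_n)$ rather than $o(d_n)$. We do not know whether $\nu=0$ is attainable in Theorems 1(a) and 4.
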